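# LONG STEPS, SPURIOUS CYCLES: LIMITS OF PERIODIC STEPSIZE ACCELERATION FROM SMALL INITIALIZATION IN LOW-RANK MATRIX RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeating a block of Silver stepsizes accelerates factorized gradient descent near a solution, but it can diverge from small random initialization. We ask whether a better block can avoid this failure. Consider any finite block of positive stepsizes whose largest step $H$ exceeds a universal constant, in units where the target has norm at most one. We prove a dichotomy. Either the block already fails on a scalar problem started from equal factors, or it has a spurious attracting cycle on a noiseless rank-three sensing problem. That problem has bounded condition number, and its operator is within $\mathcal O(1/H)$ of an isometry. In both cases, the failure probability stays above a positive, block-dependent constant as the Gaussian initialization scale tends to zero. Hence a block that avoids both failures for operators within $\delta$ of an isometry has steps $\mathcal O(1/\delta)$. At large condition number $K$, it needs $\Omega(\delta K)$ iterations to halve the error. The cycle is essential to this bound, since blocks that solve every scalar problem can have arbitrarily large mean step.

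## 1 INTRODUCTION

Gradient descent on a factorization $X=UV^\top$ is a standard method for low-rank recovery. When the measurements are nearly isometric, the balanced factorized objective has no spurious local minima (Ge et al., 2017), and a short constant step recovers the target from a small random start. Its iteration count, however, is linear in the condition number $K$.

Anonymous (2027) recently reduced this count to $\mathcal O(K^\theta)$ per halving of the error, with $\theta\approx0.786$, by repeating a fixed block of the Silver stepsizes of Altschuler & Parrilo (2025). That guarantee is local. The same paper shows that the depth-six Silver block diverges on a scalar problem with nonvanishing probability under small Gaussian initialization.

This counterexample concerns one block, and its mechanism can be repaired. A long step throws the iterate far away, but a run of very short steps would bring it back. We therefore ask:

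> *Can some other fixed block accelerate factorized gradient descent and still converge from small random initialization?*

We give a negative answer under one requirement on the meaning of convergence: the block must solve the scalar problem for every singular value in $(0,1]$ when the two factors start equal. We call this the *scalar test*. Any block that passes it and contains a sufficiently long step fails in a different way. Two components of the factorization take turns erasing each other, so the iterates remain bounded and never converge.

We prove three results.

- Every block that passes the scalar test and has a sufficiently long step has a spurious attracting cycle on a nearly isometric rank-three instance. Small Gaussian initialization reaches its basin with probability bounded away from zero (Theorem 4.1).
- A block that passes the test and succeeds on all instances within $\delta$ of an isometry is faster than a constant step by a factor of at most $\mathcal O(1/\delta)$ (Corollary 4.2).
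- The scalar test alone places no bound on the mean step (Proposition 4.3).

## 2 Related work

**Limits of stepsize acceleration.** For convex objectives, work of Ma & Chen (2026), Ye & Liu (2026) and Jeong & Hong (2026) established that the Silver rate is optimal among deterministic predetermined schedules. Agarwal et al. (2021) study stable orderings of Chebyshev steps and give negative results beyond quadratics. For nonconvex objectives, He & Jiang (2026) accelerate gradient descent with a stepsize rule that uses descent tests. Our bound concerns periodic schedules without feedback. It is linear in $K$, and its hard instances are least-squares sensing problems.

**Failure from small initialization.** The closest result is Theorem 4.2 of Anonymous (2027). We use its notion of nonvanishing failure probability. We also use its device of pulling a bad interval back toward the origin along increasing inverse branches. Our argument covers arbitrary blocks, including those that keep the iterates bounded.

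**Cycles in optimization.** Large constant steps produce oscillation and chaos in factorized models (Chen & Bruna, 2023; Chen et al., 2024), typically after the minimizer loses stability. The cycles constructed here do not require the minimizer to be unstable. In form, our result resembles that of Goujaud et al. (2023), who show that every heavy-ball tuning is either unaccelerated or cycles on some strongly convex function.

**Tools from dynamics.** The creation of attracting orbits near a tangency at an area-contracting saddle is due to Gavrilov & Shilnikov (1972) and Newhouse (1974). We prove the version needed for our noninvertible maps. The new step is to show that every block in question produces such a tangency. We also use the Schwarzian derivative as in Singer (1978) and a theorem of Coppel (1955).

## 3 Preliminaries and problem setup

### 3.1 Nearly isometric sensing

A *$\delta$-instance* consists of a matrix $\widehat X\in\mathbb R^{d_1\times d_2}$ of rank $r\le3$ with $\sigma_1(\widehat X)\le1$, and a linear operator satisfying

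$$\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_F^2\qquad\text{for all }X.$$

Write $\kappa_X=\sigma_1(\widehat X)/\sigma_r(\widehat X)$. For $W=(U,V)\in\mathbb R^{d_1\times r}\times\mathbb R^{d_2\times r}$, set

$$g(W)=\tfrac12\|\mathcal A(UV^\top-\widehat X)\|_2^2+\tfrac18\|U^\top U-V^\top V\|_F^2 .$$

This is the noiseless objective of Anonymous (2027) with lower curvature constant one. The *factor error* is the distance from $W$ to the set of balanced factorizations of $\widehat X$.

### 3.2 Blocks and initializations

A *block* is a list of positive numbers $h_0,\dots,h_{n-1}$. It defines the iteration

$$W_{t+1}=W_t-h_{t\bmod n}\nabla g(W_t).\tag{1}$$

We write $H=\max_t h_t$ and $P(z)=\prod_{t=0}^{n-1}(1-h_tz)$.

Under *independent initialization*, all entries of $U_0$ and $V_0$ are i.i.d. $N(0,\varepsilon^2)$. An instance is *symmetric* if $\widehat X\succeq0$ and $\|\mathcal A(X)\|_2=\|\mathcal A(X^\top)\|_2$ for all $X$. On such instances we also consider *tied initialization*, in which $U_0$ is Gaussian as before and $V_0=U_0$. Then $U_t=V_t$ for all $t$, which gives the usual parameterization $X=UU^\top$.

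**Definition 3.1.** A block *fails* on an instance, under a given initialization, if

$$\liminf_{\varepsilon\downarrow0}\ \Pr\big(U_tV_t^\top\not\to\widehat X\big)>0 .$$

It *passes the scalar test* if, under tied initialization, it fails on none of the fully observed $1\times1$ instances $\widehat X=s\in(0,1]$.

The scalar dynamics with target $s$ are also those of the second coordinate of the fully observed problem $\operatorname{diag}(1,s)$, started from equal diagonal factors.

## 4 Main results: spurious cycles of periodic schedules

### 4.1 An attracting cycle

The hard instance observes every entry and takes one additional weak measurement:

$$\widehat X=\operatorname{diag}(\tau,\sigma,\sigma),\qquad \mathcal A(X)=\big(\operatorname{vec}X,\ \sqrt\nu\,(X_{22}+X_{33})\big).\tag{2}$$

The target is padded with zeros to size $d_1\times d_2$. This is a $2\nu$-instance, and it is symmetric when $d_1=d_2$.

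**Theorem 4.1.** *There is a universal constant $C$ with the following property. Suppose a block passes the scalar test and has $H\ge C$. Then there are $\tau\in[0.99,1]$, $\sigma\in[1/C,1/2]$ and $\nu\in(0,C/H]$ such that the following hold on instance (2), for all $d_1,d_2\ge3$.*

*(i) Iteration (1) has a periodic orbit whose images under the symmetries of $g$ form an attracting set. Every trajectory in its basin is bounded and satisfies*

$$\limsup_{t\to\infty}\|U_tV_t^\top-\widehat X\|_F\ge\sigma/2 .$$

*(ii) Under independent initialization, the probability of starting in this basin is bounded away from zero as $\varepsilon\downarrow0$. The same holds under tied initialization when $d_1=d_2$.*

The proof is given in Appendices A–C.

**Proof sketch.** After rescaling, the two equal components of the target give the planar system

$$p^+=p\,[1+u(1-p^2-\gamma q^2)],\qquad q^+=q\,[1+u(1-q^2-\gamma p^2)],\tag{3}$$

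where $u$ is the rescaled step and $\gamma\approx\nu$. Suppose $q$ has been learned and $p$ is growing from zero. The coupling creates a residual of order $\gamma$ in the equation for $q$, and this residual peaks partway through the growth of $p$. With $\gamma$ of order $1/H$, the longest step sends $q$ almost to zero if it falls at that peak. Then $p$ converges, $q$ regrows, and the roles reverse. At a peak, timing errors have no first-order effect, which makes stability possible.

The difficulty is that the other steps are arbitrary. We show that the scalar test forces the longest step to be preceded by a long run of much shorter ones. On this run, (3) is close to an explicitly solvable flow.

### 4.2 A linear lower bound

**Corollary 4.2.** *Let $0<\delta\le1$. Suppose a block satisfies one of the following.*

*(a) Under tied initialization, it fails on no symmetric $\delta$-instance.*

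*(b) It passes the scalar test and, under independent initialization, fails on no $\delta$-instance with $\sigma_1(\widehat X)\ge0.99$ and $\kappa_X\le C$.*

*Then $H\le2C/\delta$. Moreover, let $K\ge8C/\delta$ and consider the fully observed target $\operatorname{diag}(1,1/K)$. There are starting points arbitrarily close to a solution from which reducing the factor error by a factor $\varepsilon_W\in(0,1)$ takes at least*

$$\frac{\delta K}{8C}\log\frac1{\varepsilon_W}$$

*iterations.*

*Proof.* Both conditions include the scalar test. If $H>2C/\delta$, then $2\nu\le\delta$ in Theorem 4.1, which contradicts either condition.

For the second claim, start from $U=V=\operatorname{diag}(1,p/\sqrt K)$ with $p\in(0,1)$. The factor error is $\sqrt{2/K}\,(1-p)$. With $u=h_t/K\le1/4$, one step multiplies $1-p$ by $1-up(1+p)\ge1-2u\ge e^{-4u}$. □

For $\delta$ below a universal constant, a short constant step satisfies both conditions. This follows from the strict-saddle property (Ge et al., 2017) and saddle avoidance (Lee et al., 2016). Thus, at fixed small $\delta$, the exponent of $K$ for such blocks is one, whereas the local exponent is at most $\theta$.

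### 4.3 The scalar test does not bound the steps

**Proposition 4.3.** *There are blocks with arbitrarily large mean step that pass the scalar test and satisfy $|P|<1$ on $(0,2]$.*

The proof is in Appendix D. It shows that Theorem 4.1 is not vacuous, and that the tied scalar problems alone cannot yield Corollary 4.2.

## 5 Conclusion

A fixed block with a sufficiently long step either fails the scalar test or has a spurious attractor on a nearly isometric problem. The result has three limits. First, the hard instance and the failure probability depend on the block, and that probability may be very small. Second, for blocks that fail the scalar test, we do not claim failure under independent initialization. Third, the theorem does not cover schedules that are aperiodic, adaptive, or chosen as a function of $\varepsilon$. We do not know whether the order $1/\delta$ in Corollary 4.2 is attainable.

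## A CONSEQUENCES OF THE SCALAR TEST

Throughout Appendices A–C, the block passes the scalar test and $H$ is large. Extend $h_t$ periodically to $t\in\mathbb Z$ and shift time so that $h_{-1}=H$. The algorithm then starts at some time $t_0\in(-n,0]$. A *block map* takes the state at time $0$ to the state at time $n$, so its last step is the longest.

### A.1 The envelope of the scalar orbits

For the scalar target $s$, write $U_t=V_t=\sqrt s\,p_t$ and $u_t=sh_t$. Then

$$p_{t+1}=T_{u_t}(p_t),\qquad T_u(p)=p\,[1+u(1-p^2)].$$

The block map $F$ has $F'(0)=P(-s)>1$ and $F'(\pm1)=P(2s)$. On $[0,\infty)$, the map $T_u$ increases up to $c_u=\sqrt{(1+u)/(3u)}$ and decreases afterwards. For $s\in[1/(2H),1]$, define

$$m_0=T_{sH}(c_{sH}),\qquad m_{t+1}=\max_{[0,m_t]}T_{u_t}=T_{u_t}\big(\min\{m_t,c_{u_t}\}\big).$$

Since $T_u(1)=1$, every $m_t\ge1$. Since $c_{sH}\le1$, we have $m_n=m_0$, and we extend $m_t$ periodically. Each $m_t$ is continuous in $s$ and equals one at $s=1/(2H)$.

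Every point of $(0,m_{t+1}]$ has a unique preimage in $(0,\min\{m_t,c_{u_t}\}]$. Iterating this choice defines its *backward orbit*. For $s>1/(2H)$, backward orbits have three properties.

1. *They tend to zero.* After passing the longest step they lie in $(0,1)$, where $T_u(p)>p$.
2. *The backward orbit of $m_t$ contains a critical point.* It follows the envelope until it meets some $c_{u_j}$. This happens at the latest when it passes the longest step.
3. *No nondegenerate interval in $(0,m_0]$ consists of points with $p_t^2\not\to1$.* Suppose one does. Let $J$ be the inverse branch of $F$ just defined. By Koenigs linearization at zero, $P(-s)^kJ^k$ converges to a strictly increasing function. Hence the nonconvergent starting points at time $t_0$ contain $P(-s)^{-k}[b_1,b_2]$ for some $0<b_1<b_2$ and all large $k$. The Gaussian measure of this union is bounded below as $\varepsilon\downarrow0$, contradicting the test.

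### A.2 Positivity and convergence

**Lemma A.1.** *(a) $|P|\le1$ on $[0,2]$. For every $s\in(1/(2H),1]$, we also have:*

*(b) $1+u_t(1-m_t^2)>0$ for all $t$;*

*(c) $F^j(p)\to1$ for all $p\in(0,m_0]$.*

*Proof.* (a) If $|P(2s)|>1$, the points $\pm1$ are repelling. Only their countably many preimages converge to them, so the test fails.

(b) Suppose $T_{u_t}(m_t)\le0$ at $s=s_2$. At some $s_1$ slightly above $1/(2H)$, this quantity is positive. Let $x_k(s)>0$ be the point at time $t+1-kn$ on the backward orbit of $m_t$. It is continuous in $s$.

For large $k$, property 1 gives $x_k<T_{u_t}(m_t)$ at $s_1$, while the reverse inequality holds at $s_2$. At an intermediate $s$ the two are equal, and the backward orbit closes into a periodic orbit different from $1$. By property 2 its multiplier is zero, so it attracts an interval. This contradicts property 3.

(c) By (b), $F$ maps $(0,m_0]$ into itself. Put $G=F^2$. We first show that every fixed point $p\in(0,m_0]\setminus\{1\}$ of $G$ satisfies $p<m_0$ and $|G'(p)|>1$.

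Property 3 excludes $|G'(p)|<1$. If $p=m_0$, its predecessor is $c_{sH}$, so $G'(p)=0$, which is also excluded. Suppose $|G'(p)|=1$, and let $Q=G^2$. Each $T_u$ has negative Schwarzian derivative, and hence so does $Q$. As $Q'(p)=1$, this means $Q'''(p)<\frac32Q''(p)^2$. Thus $Q''(p)\ne0$ or $Q'''(p)<0$. In either case $p$ attracts a one-sided interval, again contradicting property 3.

Let $\mathcal S$ be the set of $s\in[1/(2H),1]$ for which $G$ has a fixed point in $(0,m_0)$ with $G'<-1$. It is relatively open by the implicit function theorem. At a limit point of $\mathcal S$, there is a fixed point in $[0,m_0]$ with $G'\le-1$. This is impossible at $s=1/(2H)$, where $G$ is increasing on $[0,1]$. At any other $s$, the fixed point is neither $0$ nor $1$, since $G'\ge0$ at both. The previous paragraph then puts the limit point in $\mathcal S$. So $\mathcal S$ is open, closed and omits $1/(2H)$. It is therefore empty.

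If $G$ had a fixed point in $(0,1)$, the smallest would have $G'\le1$, because $G(p)>p$ near zero. If it had one in $(1,m_0]$, the largest would have $G'\le1$, because $G(m_0)<m_0$. Either point would have $G'<-1$, which is impossible.

Hence $G$ fixes only $0$ and $1$. Coppel's theorem states that if a continuous self-map of a compact interval has no orbit of least period two, then every orbit converges to a fixed point. A positive orbit cannot converge to the repelling point $0$, so it converges to $1$. □

### A.3 Short steps must precede the longest step

**Lemma A.2.** *Let $2\le a<H$. Let $S$ be the sum of the maximal run of steps of size at most $a$ immediately preceding $h_{-1}$. Then $S\ge c\,a\log\big(H/(10a)\big)$ for a universal $c>0$.*

*Proof.* For $s\in[1/a,2/a]$, put $D_t=\min\{m_t-1,1/20\}$. The step before the run has $u\ge1$. Since $T_u(0.8)\ge1.088$, the run starts with $D_t=1/20$.

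Within the run $u_t\le2$, and we claim that $D_{t+1}\ge\phi(u_t)D_t$, where

$$\phi(u)=1-3u\quad(u\le1/4),\qquad \phi(u)=(1-2u)^2/9\quad(1/4<u\le2).$$

Indeed, $m_{t+1}\ge T_{u_t}(1+e)$ whenever $|e|\le D_t$, and

$$T_u(1+e)-1=e(1-2u)-ue^2(3+e).$$

Take $e=D_t$ in the first range and $e=D_t(1-2u)/3$ in the second. Together with $\phi\le1$, this proves the claim.

For $h\le a$, the average of $\log\phi(sh)$ over $s\in[1/a,2/a]$ is at least $-C'h/a$, with $C'$ universal. For $h\le a/8$, this follows from $\log(1-3u)\ge-6u$. For larger $h$, it follows from integrability of the logarithm. Hence some $s$ has $D_{-1}\ge e^{-C'S/a}/20$. Lemma A.1(b) gives $2sHD_{-1}<1$, so $e^{C'S/a}>H/(10a)$. □

### A.4 A scale at which the saddle contracts area

**Lemma A.3.** *For every $s_0\in(0,1]$, some $s\in[s_0/100,s_0]$ satisfies*

$$|P(-s)P(2s)|<1.\tag{4}$$

*Proof.* If some step has $1/2<s_0h_t<50$, take $s=1/(2h_t)$, so that $P(2s)=0$. Otherwise every $u=s_0h_t$ satisfies

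$$|(1+u)(1-2u)|<|1-u/10|^9 .$$

For $u\le1/2$, the left side is less than $1-0.9u$, and Bernoulli's inequality applies. For $u\ge50$, the left side is below $3u^2$ and the right side is at least $4^7(0.08u)^2$. Multiplying over the block gives $|P(-s_0)P(2s_0)|<|P(s_0/10)|^9\le1$. □

## B AN ATTRACTING CYCLE IN THE PLANE

### B.1 Passage near a saddle

We need a form of the classical Poincaré parameterization and inclination lemma.

**Lemma B.1.** *Consider an analytic map*

$$\Phi(x,R)=\big(F(x)+O(|R|^2),\ L(x)R+O(|R|^3)\big),$$

*where $x$ is scalar and $L(x)$ is diagonal. Let $F(x_*)=x_*$ and $|\Lambda|>\max\{1,|F'(x_*)|\}$. Suppose each diagonal entry of $L(x_*)$ equals $\Lambda$ or has modulus at most one.*

*(i) For $v$ in the $\Lambda$-eigenspace, the limit $\Psi(v)=\lim_N\Phi^N(x_*,\Lambda^{-N}v)$ exists. It satisfies $\Psi(\Lambda v)=\Phi(\Psi(v))$ and $\Psi(v)=(x_*,v)+O(|v|^2)$.*

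*(ii) If $|F'(x_*)|<1$ and $F^j(x)\to x_*$, then*

$$\Phi^N(x,\Lambda^{-N}R)\to\Psi(k(x)R),\qquad k(x)=\prod_{j\ge0}\Lambda^{-1}L(F^j(x)).$$

*Convergence is locally uniform, also in complex variables and analytic parameters. If $\Phi$ is defined only for small $R$, the conclusions hold for small $v$ and $R$.*

*Proof.* At distance $d$ from $(x_*,0)$, the derivative has norm at most $|\Lambda|+O(d)$. It follows that $\Phi^\ell$ has Lipschitz constant $O(|\Lambda|^\ell)$ on balls of radius $O(|\Lambda|^{-\ell})$ about that point. Since

$$\Phi(x_*,\Lambda^{-\ell-1}v)=(x_*,\Lambda^{-\ell}v)+O(|\Lambda|^{-2\ell}|v|^2),$$

consecutive terms in (i) differ by $O(|\Lambda|^{-\ell}|v|^2)$. This proves (i).

For (ii), denote the iterates by $(x_j,R_j)$ and put $\widetilde R_j=\Lambda^{N-j}R_j$. The convergence $F^j(x)\to x_*$ is geometric, so products of consecutive matrices $\Lambda^{-1}L(F^j(x))$ are uniformly bounded. While $\widetilde R_j$ stays bounded and $R_j$ stays small, contraction near $x_*$ gives

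$$x_j=F^j(x)+O(|\Lambda|^{2(j-N)}),\qquad \widetilde R_{j+1}=\Lambda^{-1}L(F^j(x))\widetilde R_j+O(|\Lambda|^{2(j-N)}).\tag{5}$$

For a large fixed $\ell$, the errors up to $j=N-\ell$ have a small sum, so these bounds hold by induction. Thus

$$(x_{N-\ell},R_{N-\ell})=(x_*,\Lambda^{-\ell}k(x)R)+O(|\Lambda|^{-2\ell})+o_N(1).$$

Apply $\Phi^\ell$, let $N\to\infty$, and then let $\ell\to\infty$. All estimates are locally uniform and valid over $\mathbb C$. □

### B.2 The longest step creates a tangency

Let $\Phi$ be the block map of (3) with $u_t=sh_t$. On the axis $p=0$ it acts as the scalar map $F$. The saddle $(0,1)$ has multipliers

$$\Lambda=P(-s(1-\gamma))\qquad\text{and}\qquad P(2s).$$

Lemma B.1(i), with $x=q$ and $R=p$, defines its unstable curve

$$\Gamma(\xi)=(\Gamma_1,\Gamma_2)(\xi)=\lim_{N\to\infty}\Phi^N(\Lambda^{-N}\xi,1).$$

This curve is analytic in $(\xi,\gamma,s)$.

**Lemma B.2.** *There is a universal $C_1\ge60$ such that, for each $s\in[C_1/H,1/C_1]$, there are $\xi_*>0$ and $\gamma_*\in(0,6/(sH))$ at which*

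$$\Gamma_2=\partial_\xi\Gamma_2=0,\qquad \partial_\xi^2\Gamma_2\ne0,\qquad \partial_\gamma\Gamma_2\ne0,\qquad 0<\Gamma_1<m_0.\tag{6}$$

*The parameter $\gamma_*$ depends analytically on $s$.*

*Proof.* Define $\xi_t$ for $t\le0$ by $\xi_0=\xi$ and $\xi_{t+1}=[1+u_t(1-\gamma)]\xi_t$. Let $(p_t,q_t)_{t\le0}$ be the limit of the trajectories started from $(\xi_{-Nn},1)$ at time $-Nn$. Then $(p_0,q_0)=\Gamma(\xi)$. Writing $q=1+\gamma v$ turns (3) into

$$\begin{aligned}p^+&=p\,\big[1+u(1-\gamma)-u(p^2+2\gamma^2v+\gamma^3v^2)\big],\\ v^+&=(1-2u)v-u\big[p^2(1+\gamma v)+3\gamma v^2+\gamma^2v^3\big].\end{aligned}\tag{7}$$

*Step 1: the remote past.* Let $\xi$ and $\gamma$ be complex, with $|\gamma|\le0.1$. Whatever the steps are, as long as $|\xi_t|\le0.1$ we have

$$|p_t/\xi_t-1|\le|\xi_t|^2,\qquad |v_t|\le|\xi_t|^2.\tag{8}$$

We prove this by induction from time $-Nn$ and pass to the limit. We have $|\xi^+|\ge(1+0.9u)|\xi|$. By (7) and (8), the ratio $p/\xi$ changes by at most $1.1u|\xi|^2\le|\xi^+|^2-|\xi|^2$. Also,

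$$|v^+|\le(|1-2u|+1.1u)|\xi|^2\le(1+0.9u)^2|\xi|^2 .$$

*Step 2: the limiting flow.* For $\gamma=0$ and infinitesimal steps, (7) becomes $\dot p=p(1-p^2)$ and $\dot v=-(2v+p^2)$. Put $y=p^2/(1-p^2)$ and $\psi=2v+p^2$. Then $\dot y=2y$, and along the unstable curve

$$y\psi'(y)+\psi(y)=\frac y{(1+y)^2},\qquad\text{so}\qquad \psi(y)=\frac{\log(1+y)}y-\frac1{1+y}.$$

This function vanishes at $0$ and $\infty$, and $\psi(1)=\log2-\frac12>\frac16$. Let $y_*$ be a maximizer. Since $\psi'(1)=\frac34-\log2\ne0$, we have $y_*\ne1$. Differentiating the equation gives

$$y_*\psi''(y_*)=\frac{1-y_*}{(1+y_*)^3}\ne0 .$$

*Step 3: comparison with the flow.* Use the coordinates $z=\xi_{-1}$ and $\mu=\gamma sH$. Let them range over small fixed complex discs about $\sqrt{y_*}$ and $1/\psi(y_*)<6$. We claim that as $C_1\to\infty$,

$$p_{-1}\to\frac z{\sqrt{1+z^2}},\qquad 2v_{-1}+p_{-1}^2\to\psi(z^2),\tag{9}$$

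uniformly over these discs, the admissible $s$, and the blocks.

Fix $\eta>0$ and apply Lemma A.2 with $a=\eta/s$. For large $C_1$, the longest step is preceded by a run with $u_t\le\eta$ and $\sum u_t\ge1/\eta$. Moreover, $|\gamma|\le6/C_1$. We may therefore let $\eta$ and $\gamma$ tend to zero.

Fix a large $T$ and go back from time $-1$ until the rescaled steps sum to $T+O(\eta)$. At that time, (8) gives

$$p=ze^{-T}\big(1+O(e^{-2T})+o(1)\big),\qquad v=O(e^{-2T}).$$

The remaining steps form an Euler scheme, which converges to the flow over time $T$. The flow stays bounded because $\operatorname{Re}y>0$ on our discs. It multiplies $y$ by exactly $e^{2T}$ and damps the initial value of $v$. The error in (9) is thus $O(e^{-2T})+o(1)$. Letting $T\to\infty$ proves the claim.

*Step 4: the long step.* By (3) and (9),

$$\Gamma_2=q_{-1}\big[1-\mu(2v_{-1}+\gamma v_{-1}^2+p_{-1}^2)\big]\ \longrightarrow\ 1-\mu\psi(z^2).$$

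Derivatives converge as well, by Cauchy's estimates. By Step 2, the limiting system $\Gamma_2=\partial_z\Gamma_2=0$ has a nondegenerate solution at the centers of the discs. For large universal $C_1$, the actual system therefore has a unique real solution in a fixed neighborhood of that point, and it is nondegenerate. Uniqueness and the implicit function theorem give analyticity in $s$. The conditions on $\Gamma_2$ in (6) are unchanged when we return from $(z,\mu)$ to $(\xi,\gamma)$.

Finally, $\Gamma_1=p_{-1}[1+sH(1-p_{-1}^2-\gamma q_{-1}^2)]$. This is positive by (9). It is less than $T_{sH}(p_{-1})\le m_0$ because $\gamma>0$. □

### B.3 Closing the cycle

Let $\mathsf S(p,q)=(q,p)$, which commutes with $\Phi$. Put $w_*=\Gamma_1(\xi_*)$ at $\gamma=\gamma_*$.

**Lemma B.3.** *Suppose $s\in[C_1/H,1/C_1]$ satisfies (4). For all large $N$, there are parameters $\gamma_N\to\gamma_*$ and points $z_N\to(0,w_*)$ with the following properties at $\gamma=\gamma_N$.*

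*(i) $\Phi^N(z_N)=\mathsf Sz_N$, so $\Phi^{2N}(z_N)=z_N$.*

*(ii) The points $\Phi^j(z_N)$, $0\le j<N$, are uniformly bounded. Any fixed neighborhood of $(0,1)$ contains all but $O(1)$ of them.*

*(iii) Both eigenvalues of $D\Phi^{2N}(z_N)$ tend to zero.*

*Proof.* By Lemma A.1(c), $F^j(w_*)\to1$, and (4) gives $|F'(1)|<1$. Lemma B.1(ii) yields

$$\Theta^N(\zeta,w,\gamma):=\Phi^N(\Lambda^{-N}\zeta,w)\to\Gamma(k\zeta),\qquad k=k(w,\gamma),$$

with all derivatives, for $(w,\gamma)$ near $(w_*,\gamma_*)$. Along the scalar orbit of $w_*$, Lemma A.1(b) gives

$$1+u_t(1-\gamma q_t^2)\ge1+u_t(1-q_t^2)>0.\tag{10}$$

Hence $k>0$. Consider the three equations

$$\Theta^N_1=w,\qquad \Theta^N_2=\Lambda^{-N}\zeta,\qquad \partial_\zeta\Theta^N_2+\Lambda^{-N}\partial_w\Theta^N_1=0.\tag{11}$$

In the coordinates $(\xi,w,\gamma)$ with $\xi=k\zeta$, they converge in $C^1$ to

$$\Gamma_1=w,\qquad\Gamma_2=0,\qquad k\,\partial_\xi\Gamma_2=0 .$$

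By (6), this system has the solution $(\xi_*,w_*,\gamma_*)$. Its Jacobian determinant there is $\pm k\,\partial_\gamma\Gamma_2\,\partial_\xi^2\Gamma_2\ne0$. So (11) has real solutions converging to it. Set $z_N=(\Lambda^{-N}\zeta,w)$.

The first two equations give (i), and (5) gives (ii). The third says that $D(\mathsf S\Phi^N)(z_N)$ has trace zero. At the saddle,

$$|\det D\Phi|=\Lambda|P(2s)|\le|P(-s)P(2s)|<1 .$$

By (ii), the determinant of $D(\mathsf S\Phi^N)(z_N)$ tends to zero. Both of its eigenvalues therefore tend to zero. Since $\Phi^{2N}=(\mathsf S\Phi^N)^2$, this proves (iii). □

## C THE FULL FACTORIZED PROBLEM: PROOF OF THEOREM 4.1

### C.1 Parameters and coordinates

Assume $H\ge100C_1^2$, and let $I=[1/(100C_1),1/C_1]$. By Lemma A.3, condition (4) holds on a nonempty relatively open subset of $I$.

The function $\omega_*(s)=s(1-\gamma_*(s))$ is analytic on $I$. It is nonconstant because $0.9\le\omega_*(s)/s\le1$. Also, $|P|<1$ on $(0,2]$ outside a finite set. We can therefore choose $s\in I$ satisfying (4), and then $\tau\in[0.99,1]$, so that

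$$|P(z)|<1\qquad\text{for }z\in\{\omega_*,\ 2\omega_*,\ \tau-\omega_*,\ \tau,\ \tau+\omega_*,\ 2\tau\}.\tag{12}$$

For a large $N$ in Lemma B.3, set

$$\gamma=\gamma_N,\qquad \omega=s(1-\gamma),\qquad \nu=\frac\gamma{1-\gamma},\qquad \sigma=\frac s{1+2\nu}.$$

These parameters satisfy the bounds in Theorem 4.1 for a universal $C$.

Let $a_i$ and $b_i$, for $i\le3$, be half the sum and half the difference of the $i$th rows of $U$ and $V$. Form a matrix $Z$ with rows $a_1,a_2,a_3,b_1,b_2,b_3$, followed by the remaining rows of $U$ and $V$ divided by $\sqrt2$. Then $Z^\top Z=\frac12(U^\top U+V^\top V)$. On instance (2),

$$\nabla_Ug=UZ^\top Z-\operatorname{diag}(\tau,\varsigma,\varsigma)V,\qquad \varsigma=s-\nu\sum_{i=2,3}\big(|a_i|^2-|b_i|^2\big),$$

where the diagonal matrix is padded with zeros. The formula for $\nabla_Vg$ is analogous. Iteration (1) becomes

$$Z^+=Z+h\,(MZ-ZZ^\top Z),\qquad M=\operatorname{diag}(\tau,\varsigma,\varsigma,-\tau,-\varsigma,-\varsigma,0,\dots,0).\tag{13}$$

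Consider states whose first three rows form $\operatorname{diag}(\sqrt\tau,\sqrt\omega\,p,\sqrt\omega\,q)$ and whose other rows vanish. For these, $\varsigma=s[1-\gamma(p^2+q^2)]$, and (13) is exactly (3). Lemma B.3 thus gives a periodic orbit of (1).

### C.2 Stability in all directions

The iteration commutes with right multiplication by $O(3)$. It also commutes with $O(2)$ acting simultaneously on rows 2 and 3 of $U$ and $V$. Let $\mathcal M$ be the orbit of $z_N$ under these symmetries. It is a compact manifold of fixed points of the period map.

Write $\operatorname{diag}(x_1,x_2,x_3)$ for the first three rows along the cycle. At both planar saddles, $\varsigma=\omega$, $x_1^2=\tau$ and $\{x_2^2,x_3^2\}=\{0,\omega\}$. By Lemma B.3, the cycle spends $N-O(1)$ blocks near each saddle, and the other blocks contribute bounded factors. Hence a scalar multiplier over the period tends to zero whenever the product of its block values at the two saddles has modulus below one.

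The linearization of (13) splits into the following parts.

- **Entries $(2,2)$ and $(3,3)$.** These are stable by Lemma B.3(iii).

- **Entry $(1,1)$.** Its multiplier is $P(2\tau)^{2N}$.

- **An entry $(i,j)$ with $i>3$.** One step multiplies it by $1-h(x_j^2-M_{ii})$. At the saddles, $x_j^2-M_{ii}$ lies in $\{2\tau,\tau+\omega,\tau,2\omega,\omega,0\}$. If it is zero at one saddle, it is $\omega$ at the other. So (12) gives stability.

- **The pair $(1,j),(j,1)$, for $j=2,3$.** One step acts by

$$I-h\begin{pmatrix}x_j^2&\sqrt\tau\,x_j\\ \sqrt\tau\,x_j&\tau+x_j^2-\varsigma\end{pmatrix}.$$

 A right rotation supplies a tangent vector to $\mathcal M$ with multiplier one. The other multiplier is therefore the determinant over the period. At the saddles, the displayed $2\times2$ matrix has eigenvalues $\{0,\tau-\omega\}$ and $\{0,\tau+\omega\}$. The block determinants are $P(\tau\mp\omega)$, so (12) gives stability.

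- **The pair $(2,3),(3,2)$.** Right and left rotations give the tangent vectors $(x_2,-x_3)$ and $(x_3,-x_2)$. They span this pair at $z_N$, because $x_2^2\ne x_3^2$ there.

For large $N$, independently of $d_1$ and $d_2$, all multipliers normal to $\mathcal M$ lie inside the unit disc. Hence $\mathcal M$ attracts a neighborhood. Let $\mathcal B$ be its basin at time zero, which is open and invariant under the symmetries.

At $z_N$, the $(2,2)$ entry of $UV^\top$ tends to zero as $N\to\infty$, whereas $\widehat X_{22}=\sigma$. The matrix error is constant on $\mathcal M$, so it is at least $\sigma/2$ there for large $N$. This proves part (i).

### C.3 Small Gaussian initialization

**Removing the right rotation.** Rotate so that $a_1=xe_1^\top$ with $x>0$, and let $R$ denote the other rows of $Z$. By (13),

$$a_1^+=x\big[(1+h(\tau-x^2))e_1^\top-h\,e_1^\top R^\top R\big].$$

For $x/\sqrt\tau$ in the scalar envelope with target $\tau$, Lemma A.1(b) bounds $1+h(\tau-x^2)$ away from zero. For small $R$, an analytic rotation $I+O(|R|^2)$ therefore restores the form of $a_1$ after each step. This gives

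$$x^+=x\big[1+h(\tau-x^2)+O(|R|^2)\big],\qquad R^+=R+h\big(M_0R-x^2Re_1e_1^\top\big)+O(|R|^3),\tag{14}$$

where $M_0=\operatorname{diag}(s,s,-\tau,-s,-s,0,\dots,0)$.

Let $Y$ be the part of $R$ in rows $a_2,a_3$ and columns $2,3$. The block map of (14) has the form in Lemma B.1, with $x_*=\sqrt\tau$ and expansion factor $\Lambda_0=P(-s)$. Indeed, $L(x)$ equals $\Lambda_0$ on $Y$ for every $x$. Its other entries at $x_*$ are values of $P$ on $[0,2]$.

Let $\Psi(Y)$ be the resulting parameterization. States with $x=x_*$ and $R$ supported on $Y$ form an invariant set on which no rotation is needed. So $\Psi$ extends to all $Y$.

**The basin meets the range of $\Psi$.** On diagonal $Y$, the range of $\Psi$ covers a neighborhood of the origin in the $(p,q)$-plane, uniformly for $\gamma$ near $\gamma_*$. Follow the scalar backward orbit of $w_*$ for $j$ blocks, until it reaches a point $w$ with $(0,w)$ in this neighborhood.

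Since $w_*<m_0$, that backward orbit avoids all critical points. Together with (10), this shows that $\Phi^j$ is a local diffeomorphism at $(0,w)$. The range of $\Psi$ is forward invariant, so it contains a neighborhood of $(0,w_*)$, again uniformly in $\gamma$. For large $N$ it contains $z_N$. Fix such an $N$. Then $\mathcal V=\Psi^{-1}(\mathcal B)$ is open and nonempty.

**The probability bound.** Write $Z_{t_0}=\varepsilon G$, and rotate $G$ using its first row. Under either initialization, the resulting block $Y_G$ is a nondegenerate $2\times2$ Gaussian matrix. Take any sequence $\varepsilon\downarrow0$ and write

$$\varepsilon\prod_{t_0\le t<0}(1+sh_t)=b_\varepsilon\Lambda_0^{-k_\varepsilon},\qquad b_\varepsilon\in[1,\Lambda_0),\quad k_\varepsilon\in\mathbb Z .$$

Pass to a subsequence with $b_\varepsilon\to b$. Fix $G$ with nonzero first row and $bY_G\in\mathcal V$.

Choose a small constant $x_0>0$. While $x\le x_0$ and $R$ is small, each block multiplies $x$ by at least some $\Lambda_1>\Lambda_0$, because $P(-\tau)>P(-s)$. In the same region, $\|L(x)\|=\Lambda_0$.

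Let $j_\varepsilon$ be the first block index at which $x\ge x_0$. Induction in (14) gives $|R_j|=O(\varepsilon\Lambda_0^j)$ up to that index. Since $\varepsilon\Lambda_1^{j_\varepsilon}=O(1)$, these bounds tend to zero and $k_\varepsilon-j_\varepsilon\to\infty$. The cubic errors are then negligible, so

$$R_{j_\varepsilon}=\Lambda_0^{j_\varepsilon-k_\varepsilon}R'_\varepsilon ,$$

where $R'_\varepsilon$ is bounded and its $Y$-block tends to $bY_G$. Also, $x_{j_\varepsilon}$ lies in a fixed compact subset of $(0,\sqrt\tau)$. By Lemma A.1(c) and (12), this subset lies in the basin of the attracting point $x_*$.

Apply Lemma B.1(ii). For a large fixed $\ell$, the rotated state after $k_\varepsilon-\ell$ blocks converges to $\Psi(\Lambda_0^{-\ell}bY_G)$. This point belongs to $\mathcal B$, because its $\ell$th image does. As $\mathcal B$ is open and rotation invariant, the trajectory lies in the basin for all sufficiently small $\varepsilon$ in the subsequence.

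By Fatou's lemma, the lower limit of the basin probability along the subsequence is at least $\Pr(bY_G\in\mathcal V)>0$. The original sequence was arbitrary, so part (ii) follows. □

## D BLOCKS THAT PASS THE SCALAR TEST: PROOF OF PROPOSITION 4.3

For $p>0$, let $a=1+u(1-p^2)$ be the multiplier of a scalar step. Direct computation gives

$$1-T_u(p)^{-2}=(1-p^{-2})\Big(1-u\,\frac{1+a}{a^2}\Big).\tag{15}$$

Suppose $a\ge1/2$, and recall that $a\le1+u$. If $u\le1/6$, the last factor lies in $[0,e^{-u}]$, so $p$ moves toward one without crossing it. If $u>1/6$, that factor has modulus at most $6u$. Put $\chi(u)=e^{-u}$ in the first case and $\chi(u)=6u$ in the second.

Call a block *good* if there is $c>0$ such that, for all $s\in(0,1]$:

1. $\prod_t\chi(sh_t)\le e^{-cs}$;
2. from every $p>0$ with $sp^2\le2$, all multipliers are at least $1/2$, and the final point again satisfies $sp^2\le2$.

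By (15) and oddness, a good block passes the scalar test. It also has $|P(2s)|<1$, since $|1-2u|\le\chi(u)$. The one-step block $[1/6]$ is good.

Let $B$ be good, with sum $S$ and largest step $H_B\ge1/6$. For a large integer $M$, form a new block from:

- $M$ copies of $B$;
- $\lceil\sqrt M\rceil$ steps of size $1/6$;
- one long step of size $MS/4$;
- a final run of steps of size at most $1/6$, defined below.

Put $z=sMS$. The long step has $u=z/4$, and its multiplier can be below one only if $p>1$.

*Case $s\le1/(6H_B)$.* No step before the long one crosses $p=1$. If $p>1$ at the long step, then (15) gives $1-p^{-2}\le e^{-z}$. Thus $p^2-1\le1/z$, and the multiplier is at least $3/4$. The product in condition 1 is at most $e^{-z}\max\{1,3z/2\}\le e^{-z/4}$.

*Case $s>1/(6H_B)$.* If $p>1$ at the long step, the preceding steps of size $1/6$ ensure $1-p^{-2}\le e^{-s\sqrt M/6}$. The multiplier is therefore at least $1/2$ for large $M$. The product in condition 1 is at most $e^{-cMs}\max\{1,3MS/2\}$, which is at most $e^{-s}$ for large $M$.

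After the long step, $sp^2\le2(1+MS/4)^2$. Suppose $sp^2\le Q$ with $Q\ge2$. A step of size $1/(3Q)$ has multiplier at least $2/3$, and the new value of $sp^2$ is at most

$$\max_{0\le w\le Q}w\Big(1+\frac{1-w}{3Q}\Big)^2=Q\Big(\frac23+\frac1{3Q}\Big)^2\le\frac{25}{36}\,Q .$$

A final run of $O(\log M)$ such steps restores $sp^2\le2$ for all $s$ at once.

The new block is good, and its mean step tends to $5/4$ times that of $B$ as $M\to\infty$. Repeating the construction makes the mean step arbitrarily large. □
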